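# Truthful Wagering Mechanisms That Aggregate Information in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a one-shot, budget-balanced wagering mechanism in which each player submits a wager and a single probability, after drawing a random ticket. The mechanism is strictly truthful for players with immutable beliefs. Suppose instead that the $n$ players are Bayesian, all take part, and their wagers lie in a fixed positive range. Then under *every* information structure and in *every* equilibrium, the average player who sees the closing price agrees with it up to $O((\log n/n)^{1/3})$. In finite models with conditionally i.i.d. signals, the price converges to the full-information probability under all priors exactly when the model is separable in the sense of Ostrovsky. No one-shot mechanism with compact actions and continuous payoffs does so on a larger class. A fully anonymous variant, without tickets, has a weaker guarantee at rate $n^{-1/2}$. Both mechanisms give up two axioms of Lambert et al., normality and sybilproofness. Under regularity conditions, each of these axioms obstructs aggregation.

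**Keywords:** wagering mechanism, information aggregation, scoring rule, rational expectations, opinion pool

**JEL classification:** D47, D82, D83

## 1 Introduction

An elicitor wants the probability of an event and can consult a crowd. She can ask for individual beliefs and pool them, or she can run a market. Pooling suits individuals whose beliefs are *immutable*, that is, unaffected by what others do. Markets suit Bayesian individuals, whose separate pieces of evidence can add up to much more than their average opinion. The elicitor seldom knows which crowd she faces.

Lambert et al. (2015) develop the first option. Their Brier betting mechanism is self-financed and truthful for immutable beliefs. They also show that Bayesian players in a large market report nearly their private posteriors. But private posteriors do not determine what the crowd knows. Even with conditionally independent signals, an elicitor who ignores the prior may be unable to tell the two outcomes apart, however many posteriors she collects (Arieli et al., 2018).

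We show that the elicitor need not choose. In our *conditional betting mechanism*, each player draws a ticket naming a price, and her bet counts only if the market closes at that price. This condition is irrelevant to a player with immutable beliefs, who reports her belief. A Bayesian player takes it into account. Her report is then biased, and these biases are what aggregate information.

The mechanism uses no knowledge of the prior or of the signals. For Bayesian results we assume that all players participate, with wagers in a fixed positive range. We prove the following.

- **Agreement (Theorem 1).** In every equilibrium of every information structure, the closing price $P$ satisfies
$$\frac1n\sum_i \mathsf E\,\big|\mathsf E[X\mid \mathcal F_i,P]-P\big|=O\big((\log n/n)^{1/3}\big),$$
where $X$ is the outcome and $\mathcal F_i$ is player $i$'s information. Up to an error of the same order, the price beats every bounded additive opinion pool under the corresponding bounded proper scoring rule.
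- **Full aggregation (Theorem 2).** In finite conditionally i.i.d. models, the mechanism aggregates under all priors and in all equilibria whenever any continuous one-shot mechanism does. This includes models in which no market of limit orders can find the right price.
- **Anonymity (Theorem 3).** Tickets treat players symmetrically only ex ante. A second mechanism is exactly anonymous. In every equilibrium it learns the outcome from sufficiently informative conditionally independent signals, whatever the prior.
- **The cost (Theorem 4).** With equal wagers, smooth normal truthful mechanisms cannot aggregate by any post-processing. Continuous sybilproof ones can trap all forecasts near the prior.

Section 2 reviews related work. Section 3 defines the mechanism and Section 4 analyzes it with Bayesian players. Section 5 gives the anonymous variant, Section 6 treats the two missing axioms, and Section 7 concludes.

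## 2 Background and Related Work

We use the model and the weighted-score payoffs of Lambert et al. (2015). Luo et al. (2026) remove the Bayesian bias from such payoffs at the cost of a bounded deficit, so that each player reports her own posterior. Prelec et al. (2017) and Chen et al. (2021) aggregate by asking further questions about other people's answers. We ask each player for one probability of the event.

Aggregation in one-shot auctions is known under ordered signals (Pesendorfer and Swinkels, 1997; Reny and Perry, 2006). Siga and Mihm (2021) drop the order. They show that a *betweenness* property of the signals is necessary and sufficient for equilibrium prices in a large auction to be able to aggregate. Ostrovsky (2012) proves aggregation in every equilibrium for *separable* securities, using infinitely many rounds of trade. Our bound needs one round and assumes nothing about the signals. Unlike Ostrovsky's result, it needs a large crowd.

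Several ingredients are borrowed. Letting one part of the population set the price for another is the random sampling method of Goldberg et al. (2001) and Baliga and Vohra (2003). Kojima and Yamashita (2017) use a related division with interdependent values. Our price lottery is forecast hedging (Foster and Vohra, 1998; Foster and Hart, 2021).

The agreement inequality is a form of multicalibration (Hébert-Johnson et al., 2018). Passing from such a condition to accuracy under many scores follows Gopalan et al. (2023), and Collina et al. (2025) make a similar passage for cooperative multi-round protocols. Our contribution is to obtain the condition from the equilibria of a truthful one-shot wager.

## 3 Conditional Betting Mechanism

The outcome is $X\in\{0,1\}$. Players $i=1,\dots,n$ simultaneously submit forecasts $p_i\in[0,1]$ and wagers $w_i>0$. A *wagering mechanism* assigns net payoffs $u_i\ge -w_i$ that sum to zero. We recall five properties, numbered as in Theorem 2 of Lambert et al. (2015).

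- **(1) Anonymity.** Permuting the bets permutes the payoffs.
- **(2\*) Strict truthfulness.** For any wagers and any forecasts of the others, $p_i=q$ uniquely maximizes the expectation of $u_i$ when $X=1$ has probability $q$.
- **(3\*) Normality.** Under the same probability, $p_i=q$ minimizes the expected payoff of each other player.
- **(4) Sybilproofness.** Merging bets with identical forecasts does not affect the other players.
- **(5) Homogeneity.** Scaling all wagers scales all payoffs by the same factor.

Fix a width $h\in(0,1]$ and let $\psi(z)=z/\sqrt{z^2+h^2}$. The spherical score centered at a price $t\in[0,1]$ is
$$s_t(p,x)=\frac{(p-t)(x-t)+h^2}{\sqrt{(p-t)^2+h^2}}=\psi(p-t)(x-t)+r,\qquad 0<r\le h. \tag{1}$$
By the Cauchy–Schwarz inequality it is strictly proper, and $|s_t|\le\sqrt2$. Up to $h$, it pays the profit from buying $\psi(p-t)$ units of the event at price $t$.

We say that a set $H$ of players *bets at price $t$* if each $i\in H$ receives
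$$u_i=\frac{w_i}{3}\Big(s_t(p_i,x)-\sum_{j\in H}\frac{w_j}{W_H}s_t(p_j,x)\Big),\qquad W_H=\sum_{j\in H}w_j, \tag{2}$$
and everyone else receives zero. Player $i$'s own score enters (2) with coefficient $c_i/3$, where $c_i=w_i(1-w_i/W_H)$. Note that
$$\sum_{i\in H}(w_i-c_i)\le \max_i w_i. \tag{3}$$

Let $n\ge4$ and $K=\lceil (n/\log n)^{1/3}\rceil$, so that $2K\le n$. Set $h=1/(2K)$ and $t_k=(k-\tfrac12)/K$ for $k=1,\dots,K$. The *conditional betting mechanism* proceeds as follows.

- **Tickets.** The players are divided uniformly at random into groups $G_1,\dots,G_K$ of fixed sizes that differ by at most one. The groups are announced. Members of $G_k$ hold ticket $k$.
- **Bets.** Each player submits $(p_i,w_i)$.
- **Price.** Independent fair coins put each player in pool $A$ or pool $B$. The excess demand of pool $A$ at price $t_k$ is
$$D_k=\sum_{i\in A\cap G_k}w_i\,\psi(p_i-t_k).$$
With $\bar w$ the mean wager, let $\alpha$ be the probability vector that minimizes
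$$\max_{x\in\{0,1\}}\sum_k\alpha_kD_k(x-t_k)+\bar w\sum_k\alpha_k\log\alpha_k. \tag{4}$$
An index $J$ is drawn from $\alpha$, and the *closing price* is $P=t_J$.
- **Payoffs.** The set $H=B\cap G_J$ bets at price $P$.

Players are risk neutral, so we may pay each the average of her payoff over the coins and $J$. We adopt this convention.

**Proposition 1.** *For every draw of the tickets, this is a wagering mechanism with continuous payoffs that satisfies (2\*) and (5). A truthful player has a nonnegative expected payoff under her own belief.*

**Proof of Proposition 1:** The payoffs (2) sum to zero, and they exceed $-w_i$ because $2\sqrt2<3$. The objective (4) is strictly convex and jointly continuous, so its minimizer is unique and continuous in the bets. It has full support, because the entropy term has infinite slope at the boundary and the other term is Lipschitz. Scaling the wagers scales (4), which gives homogeneity.

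If $i\in A$, her payoff is zero. If $i\in B$, her forecast does not affect $\alpha$. So for $i\in G_k$, the averaged payoff is a multiple of $s_{t_k}(p_i,x)$ plus terms free of $p_i$. The multiple is positive because $\alpha_k>0$ and $|G_k|\ge2$. This proves (2\*). Finally, (2) compares her with players scored by the same proper rule, whose expected scores under her belief are at most her own. □

The price rule is designed so that pool $A$ could gain almost nothing by trading at the closing price.

**Lemma 1.** *For $x\in\{0,1\}$,*
$$\sum_k\alpha_kD_k(x-t_k)\le \frac{\max_k|D_k|}{2K}+\bar w\log K .$$

**Proof of Lemma 1:** The second term of (4) lies in $[-\bar w\log K,0]$. It therefore suffices to find one probability vector for which the first term is at most $\max_k|D_k|/(2K)$.

If $D_1\le0$, put all mass on $1$. If $D_K\ge0$, put all mass on $K$. Otherwise $D_k>0\ge D_{k+1}$ for some $k$. Mix these two indices so that $\alpha_kD_k=-\alpha_{k+1}D_{k+1}=:d$. Then $d\le\max_k|D_k|/2$, and the sum equals $d(t_{k+1}-t_k)=d/K$ for both values of $x$. □

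## 4 The Case of Bayesian Individuals

**Model.** The players share a prior on an arbitrary probability space, and player $i$ observes a sigma algebra $\mathcal F_i$. The tickets and coins are independent of this space. A bet may depend on $\mathcal F_i$, the tickets and private randomization.

Wagers are chosen from $[1,R]$, and everyone participates. As in Lambert et al. (2015, Section 6), participation follows if the entertainment value of betting exceeds the minimum wager. Equilibrium means Bayes–Nash equilibrium, possibly mixed or asymmetric. If each $\mathcal F_i$ is finite, one exists by Proposition 1 and Glicksberg's (1952) theorem for compact action sets and continuous payoffs.

We also allow a fixed set $N$ of $\beta n$ players who need not best respond. They may have immutable beliefs, or bet in any way that is independent of the coins. Equilibrium is the case $\beta=0$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every information structure, and every profile in which the players outside $N$ best respond,*
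$$\frac1n\sum_{i=1}^n\mathsf E\,\big|\mathsf E[X\mid\mathcal F_i,P]-P\big|\;\le\;\delta:=CR\Big[\Big(\frac{\log n}{n}\Big)^{1/3}+\beta\Big].$$

Call $\lambda_i(\cdot)$ a *schedule* for player $i$ if each $\lambda_i(t)$ is an $\mathcal F_i$-measurable random variable in $[-1,1]$. Write $\bar\lambda=\frac1n\sum_i\lambda_i$. Theorem 1 is equivalent to
$$\mathsf E\big[(X-P)\,\bar\lambda(P)\big]\le\delta\qquad\text{for all schedules.} \tag{5}$$
Indeed, the left side is maximized by $\lambda_i(t)=\operatorname{sign}\mathsf E[(X-t)\mathbb 1\{P=t\}\mid\mathcal F_i]$, and its maximum is the average in the theorem.

The proof compares two profits. The players who bet earn almost nothing in total, because they resemble the players who set the price. Each could have traded according to her schedule instead. So the schedules also earn almost nothing.

**Proof of Theorem 1:** We prove (5). Let $M=2n/K$, which bounds every group size, and let $\sigma=\sqrt{2M\log 2K}$. Put $\epsilon_i=1$ for $i\in B$ and $\epsilon_i=-1$ for $i\in A$.

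We use two kinds of sums of at most $M$ numbers in $[-a,a]$: sums with independent fair signs, and centered sums sampled without replacement. Both have moment generating function at most $e^{y^2Ma^2/2}$ (Hoeffding, 1963). Hence any $K$ such sums $Y_k$, however dependent, satisfy
$$\mathsf E\max_k|Y_k|\le a\sigma. \tag{6}$$

*Step 1: the deviations.* Let player $i$, when she holds ticket $k$, keep her wager and report the $p_i'$ that solves
$$\psi(p_i'-t_k)=\frac{\lambda_i(t_k)}{2w_i}.$$
The right side is at most $1/2$ in absolute value, so $|p_i'-t_k|\le h$ and $p_i'\in[0,1]$.

Her forecast affects her payoff only when $i\in B$, and then it affects neither $\alpha$ nor $c_i$. Three times her gain from the deviation is therefore
$$\mathsf E\big[\mathbb 1\{i\in H\}\,c_i\,\big(s_P(p_i',X)-s_P(p_i,X)\big)\big].$$
This is nonpositive for $i\notin N$. For $i\in N$ the integrand is at most $3R\,\mathbb 1\{i\in G_J\}$, and (6) gives $\mathsf E\max_k|G_k\cap N|\le\beta M+\sigma$.

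Sum over $i$. Use (1) to replace scores by trading profits, at a cost of at most $hRM$. Use (3) to replace $c_i$ by $w_i$, at a cost of at most $2R$. This gives
$$\tfrac12\,\mathsf E\Big[(X-P)\sum_{i\in H}\lambda_i(P)\Big]\le \mathsf E\Big[(X-P)\sum_{i\in H}w_i\psi(p_i-P)\Big]+hRM+2R+3R(\beta M+\sigma). \tag{7}$$

*Step 2: the actual profit is small.* Let $Z_k=\sum_{i\in G_k}\epsilon_iw_i\psi(p_i-t_k)$. Then
$$\sum_{i\in H}w_i\psi(p_i-P)=D_J+Z_J .$$
Given the outcome, tickets, bets and coins, $J$ has law $\alpha$. Lemma 1 therefore gives $\mathsf E[(X-P)D_J]\le RM/(2K)+R\log K$.

The coins are independent of the tickets and bets, so (6) gives $\mathsf E|Z_J|\le R\sigma$. Thus the expectation on the right of (7) is at most $RM/(2K)+R\log K+R\sigma$.

*Step 3: the players who bet are representative.* For every $k$,
$$\sum_{i\in B\cap G_k}\lambda_i(t_k)=\frac{|G_k|}{2}\bar\lambda(t_k)+\frac12\sum_{i\in G_k}\big(\lambda_i(t_k)-\bar\lambda(t_k)\big)+\frac12\sum_{i\in G_k}\epsilon_i\lambda_i(t_k).$$
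The schedules are independent of the tickets and coins, so (6) applies to both sums on the right. Also $|G_k|$ is within one of $M/2$. Hence
$$\mathsf E\Big|\sum_{i\in H}\lambda_i(P)-\frac M4\bar\lambda(P)\Big|\le\sigma+\frac12 .$$

Substituting Steps 2 and 3 in (7), with $h=1/(2K)$,
$$\frac M8\,\mathsf E\big[(X-P)\bar\lambda(P)\big]\le R\Big(\frac MK+3\beta M+5\sigma+\log K+3\Big).$$
Therefore
$$\mathsf E\big[(X-P)\bar\lambda(P)\big]\le 8R\left(\frac1K+3\beta+5\sqrt{\frac{K\log 2K}{n}}+\frac{K(\log K+3)}{2n}\right).$$
The choice of $K$ gives (5). □

### 4.1 Comparison with Opinion Pools

Let $\Phi$ be convex on $[0,1]$, with a subgradient $\Phi'$ taking values in $[-1,1]$. It defines the proper scoring rule $S(q,x)=\Phi(q)+\Phi'(q)(x-q)$. Up to scale and a function of $x$, every bounded proper rule has this form.

A forecast $Q$ is a *$b$-bounded pool* for $S$ if $\Phi'(Q)=\frac1n\sum_if_i$, where each $f_i$ is $\mathcal F_i$-measurable and $|f_i|\le b$. The quasi-arithmetic pools of Neyman and Roughgarden (2023) are examples. For the Brier score, the class contains the average posterior and its weighted or extremized versions. The $f_i$ may be chosen with full knowledge of the information structure.

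**Corollary 1.** *Under the hypotheses of Theorem 1, for every such $S$ and every $b$-bounded pool $Q$,*
$$\mathsf E\,S(P,X)\ge\mathsf E\,S(Q,X)-(b+1)\delta .$$

**Proof of Corollary 1:** Convexity gives $\Phi(Q)+\Phi'(Q)(P-Q)\le\Phi(P)$. Hence
$$S(Q,X)-S(P,X)\le(\Phi'(Q)-\Phi'(P))(X-P).$$
Apply (5) with $\lambda_i(t)=(f_i-\Phi'(t))/(b+1)$. □

The same price serves all these scoring rules at once.

### 4.2 Full Aggregation

Let $V=\mathsf E[X\mid\mathcal F_1,\dots,\mathcal F_n]$. In equilibrium, $X$ may be replaced by $V$ in (5). So if some schedules satisfy $(V-t)\bar\lambda(t)\ge\gamma|V-t|^a$ for all $t$, with $\gamma,a>0$, then every equilibrium has
$$\mathsf E|V-P|^a\le\delta/\gamma .$$
This condition is a quantitative form of Ostrovsky's (2012) dual description of separability. It allows arbitrary correlation among signals.

For conditionally i.i.d. signals we can give an exact characterization. A *finite model* consists of a finite set of states $\theta$, values $v_\theta\in[0,1]$, and distributions $m_\theta$ on a finite signal set $\Sigma$. Given $\theta$, the signals are i.i.d. with law $m_\theta$, and independently $X=1$ with probability $v_\theta$.

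Following Ostrovsky, the model is *non-separable* if, under some prior, $v_\theta$ is not almost surely constant and yet all signals of positive probability give the same posterior for $X$. Otherwise it is *separable*.

**Theorem 2.** *Fix a finite model.*

*(a) If it is separable, then every equilibrium of the conditional betting mechanism satisfies*
$$\mathsf E|P-v_\theta|\le C'R\,(\log n/n)^{1/3}$$
*under every prior, where $C'$ depends only on the model.*

*(b) If it is non-separable, there are a prior and a constant $c>0$ with the following property. For every $n$, every simultaneous-move mechanism with compact metric action sets and continuous payoffs, with or without tickets, has an equilibrium in which every forecast $F$ computed from the actions satisfies $\mathsf E|F-v_\theta|\ge c$.*

**Proof of Theorem 2:** (a) Fix $t\in[0,1]$. No convex combination of the vectors $(v_\theta-t)m_\theta$ with $v_\theta\ne t$ is zero. Otherwise its weights would form a prior under which every posterior is $t$ while $v_\theta$ is not constant.

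By the separating hyperplane theorem, some $\ell^t\in[-1,1]^\Sigma$ satisfies
$$\operatorname{sign}(v_\theta-t)\;m_\theta\cdot\ell^t>0\qquad\text{whenever } v_\theta\neq t .$$
This requirement depends on $t$ only through finitely many sign patterns. We can therefore choose the $\ell^t$ and a single $\gamma>0$ so that $(v_\theta-t)\,m_\theta\cdot\ell^t\ge\gamma|v_\theta-t|$ for all $\theta$ and $t$.

Let $\lambda_i(t)$ be the coordinate of $\ell^t$ at player $i$'s signal. Then $\bar\lambda(t)=\hat m\cdot\ell^t$, where $\hat m$ is the empirical distribution of the signals, and $\mathsf E\|\hat m-m_\theta\|_1\le\sqrt{|\Sigma|/n}$. Given $\theta$, the outcome is independent of $(\hat m,P)$. So (5) yields
$$\gamma\,\mathsf E|v_\theta-P|\le\delta+\sqrt{|\Sigma|/n}.$$

(b) Take a prior that witnesses non-separability, with common posterior $t$. Consider the game in which there are no signals and $X$ has mean $t$. It has an equilibrium by Glicksberg's theorem.

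Let the players use these strategies and ignore their signals. The others' actions are then independent of $X$ and of player $i$'s signal, and her posterior is $t$. So she faces the same problem as before, and the profile is an equilibrium. The actions are independent of $\theta$, and we may take $c=\min_y\mathsf E|y-v_\theta|>0$. □

Thus strict truthfulness, budget balance and the restriction to one probability per player do not shrink the class of models that can be aggregated under all priors.

**An example beyond limit orders.** Take three signals and four states:

| $v_\theta$ | $0$ | $1/2$ | $1/2$ | $1$ |
|---|---|---|---|---|
| $m_\theta$ | $(\frac12,0,\frac12)$ | $(1,0,0)$ | $(0,1,0)$ | $(0,\frac12,\frac12)$ |

The vector $(1,3,-2)$ separates the first state from the rest, and $(-3,-1,2)$ separates the last. So the model is separable and Theorem 2(a) applies.

Now let $d_s(t)$ be the net demand of a trader with signal $s$ in an ordinary market. Suppose that in every state, excess demand is positive below $v_\theta$ and negative above it. At $t=1/4$ we need $d_1>0>d_1+d_3$, so $d_3(1/4)<0$. At $t=3/4$ we need $d_2<0<d_2+d_3$, so $d_3(3/4)>0$.

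Demand would have to rise with the price, which limit orders do not allow. This is the kind of obstruction captured by betweenness. Tickets avoid it by putting different prices to different players.

## 5 An Anonymous Mechanism

The *median betting mechanism* uses no tickets. Let $n\ge2$ and $h=1/n$. After the bets are placed, fair coins form the pools $A$ and $B$. The price $P$ is the unique solution of
$$\sum_{j\in A}w_j\psi(p_j-P)=0,$$
a smoothed weighted median, with $P=1/2$ if $A$ is empty. All of $B$ bets at price $P$, and payoffs are averaged over the coins.

The argument of Proposition 1 gives (2\*) and (5), and (1) is immediate. The payoffs are infinitely differentiable by the implicit function theorem. In particular, equilibria exist for finite signals.

**Theorem 3.** *Let wagers lie in $[1,R]$. In every equilibrium of the median betting mechanism, under every information structure, all nonincreasing $L$-Lipschitz schedules satisfy*
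$$\mathsf E\big[(X-P)\bar\lambda(P)\big]\le\frac{12R}{\sqrt n}+\frac{(L+6)R}{n}.$$

The proof uses the following standard bound, proved in the Appendix.

**Lemma 2.** *If $g_1,\dots,g_n:[0,1]\to[-a,a]$ are continuous and nonincreasing, and the $\epsilon_i$ are independent fair signs, then $\mathsf E\sup_t|\sum_i\epsilon_ig_i(t)|\le4a\sqrt n$.*

**Proof of Theorem 3:** Let $g=\lambda_i/w_i$. Let player $i$ keep her wager and draw a forecast $p_i'$ from the law with

- mass $(1-g(0))/2$ at $0$,
- mass $(1+g(1))/2$ at $1$, and
- density $-g'/2\le L/2$ on $(0,1)$.

Then $g(t)$ is the mean of $\operatorname{sign}(p_i'-t)$, where the atom at $0$ always counts as $-1$ and the atom at $1$ as $+1$.

We have $\int_0^\infty(1-\psi)=h$, and so $z(1-\psi(z))\le h$ for $z\ge0$. Replacing the sign by $\psi$ therefore changes the contribution of the density by at most $Lh$. At the atoms,
$$(x-t)(\psi(1-t)-1)\ge-h\qquad\text{and}\qquad(x-t)(\psi(-t)+1)\ge-h .$$
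Together with (1), this gives, for all $t$ and $x$,
$$\mathsf E_{p_i'}\,s_t(p_i',x)-s_t(p_i,x)\ge(x-t)\big(g(t)-\psi(p_i-t)\big)-(L+2)h .$$

A player in $B$ does not affect $P$, and a player in $A$ receives zero. Sum the equilibrium conditions and use (3) as before:
$$\mathsf E\Big[(X-P)\sum_{i\in B}\big(\lambda_i(P)-w_i\psi(p_i-P)\big)\Big]\le2R+\frac{(L+2)R}{2}.$$
By the definition of $P$,
$$\sum_{i\in B}w_i\psi(p_i-P)=\sum_i\epsilon_iw_i\psi(p_i-P).$$
Also $\sum_{i\in B}\lambda_i(P)=\frac n2\bar\lambda(P)+\frac12\sum_i\epsilon_i\lambda_i(P)$. Applying Lemma 2 to both signed sums,
$$\frac n2\,\mathsf E\big[(X-P)\bar\lambda(P)\big]\le4R\sqrt n+2\sqrt n+\frac{(L+6)R}{2}. \qquad\square$$

The schedules in Corollary 1 are nonincreasing. So that corollary holds for this mechanism too, with the bound of Theorem 3 in place of $\delta$, whenever $\Phi'$ is $L$-Lipschitz. We also obtain the following.

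**Corollary 2.** *Suppose the signals are independent given $X$, not necessarily identically distributed. Let $d>0$ be the average over players of the total variation distance between the laws of their signal given $X=1$ and given $X=0$. Then, for every prior, every equilibrium of the median betting mechanism has*
$$\mathsf E|X-P|\le \frac{38R}{d\sqrt n}.$$

**Proof of Corollary 2:** Let $E_i\in\mathcal F_i$ attain player $i$'s distance. Take the constant schedule
$$\lambda_i=\mathbb 1_{E_i}-\tfrac12\big(\Pr(E_i\mid X=1)+\Pr(E_i\mid X=0)\big).$$
Given $X$, the average $\bar\lambda$ has mean $(2X-1)d/2$ and standard deviation at most $1/(2\sqrt n)$. Hence
$$\frac d2\,\mathsf E|X-P|\le\mathsf E[(X-P)\bar\lambda]+\frac1{2\sqrt n}\le\frac{19R}{\sqrt n}. \qquad\square$$

## 6 Axiomatic Approach

Section 5 shows that smoothness and properties (1), (2\*) and (5) are compatible with aggregation. We now show that each of the two remaining axioms stands in its way. Throughout this section all wagers equal one.

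Under (1), (4) and (5), a player's payoff can be written $\varphi(p_i,\mu,x)$, where $\mu$ is the empirical distribution of forecasts and $\varphi$ does not depend on $n$. To see this, merge identical forecasts. Budget balance fixes the total payoff of each merged group, and anonymity divides it equally.

Call such a mechanism *regular* if $\varphi$ extends continuously to all forecasts and all distributions $\mu$ on $[0,1]$, in the weak topology, and $\varphi(\cdot,\mu,\cdot)$ is strictly proper for every $\mu$. The Brier betting mechanism is regular.

**Theorem 4.** *(a) There are two models with conditionally i.i.d. signals and $d=3/10$ with the following property. For every $n$, every twice continuously differentiable mechanism satisfying (2\*) and (3\*), and every function $F$ of the forecasts with values in $[0,1]$, the equilibrium error $\mathsf E|F-X|$ is at least $2/9$ in one of the two models.*

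*(b) Fix a regular mechanism satisfying (1), (4) and (5), and let $\eta>0$. There is a model with conditionally i.i.d. signals, $d>0$ and prior $1/2$ in which, for all large $n$, every equilibrium has all forecasts within $\eta$ of $1/2$.*

In (b), no aggregate that lies between the smallest and the largest forecast approaches $X$. In all these models, Corollary 2 gives $\mathsf E|X-P|\to0$ for the median betting mechanism.

**Proof of Theorem 4:** (a) We follow Lemma 1 of Lambert et al. (2015). Extend the payoffs affinely in $x$. At interior forecasts, (2\*) and (3\*) imply that $\partial u_k/\partial p_i$ vanishes at $x=p_i$, for all $i$ and $k$. So for $i\ne j$, the affine function $x\mapsto\partial^2u_k/\partial p_i\partial p_j$ vanishes at both $p_i$ and $p_j$. It is zero when $p_i\ne p_j$, and everywhere by continuity.

Thus $u_i$ is a strictly proper score of $p_i$ plus terms free of $p_i$. In equilibrium every player reports her private posterior.

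Now use the method of Arieli et al. (2018). Take binary signals with the following probabilities.

| | $\Pr(X=1)$ | $\Pr(\text{high}\mid X=1)$ | $\Pr(\text{high}\mid X=0)$ |
|---|---|---|---|
| Model I | $4/9$ | $1/2$ | $1/5$ |
| Model II | $5/9$ | $4/5$ | $1/2$ |

In both models the posteriors are $1/3$ and $2/3$. The forecasts are i.i.d. uniform on these two values in Model I given $X=1$, and also in Model II given $X=0$. Let $y$ be the mean of $F$ under this law. The two errors are at least $\frac49(1-y)$ and $\frac49y$, so one of them is at least $2/9$.

(b) Let $\bar\varphi(p,\mu)=\frac12\varphi(p,\mu,0)+\frac12\varphi(p,\mu,1)$. By strict properness and compactness, there is $\kappa>0$ such that
$$\bar\varphi(1/2,\mu)-\bar\varphi(p,\mu)\ge\kappa\qquad\text{for all }\mu\text{ and all }|p-1/2|\ge\eta .$$

Take prior $1/2$ and binary signals that equal $X$ with probability $(1+d)/2$. Fix any strategies and a player $i$. Let $\nu^x$ be the expected empirical distribution of the others' forecasts given $X=x$. The distributions $\nu^0$ and $\nu^1$ differ by at most $d$ in total variation.

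Given $X=x$, the others' forecasts are independent of each other and of $i$'s signal. So whatever $i$ reports, the expected Wasserstein distance from $\mu$ to $\nu^x$ is $O(n^{-1/2})$. Her posterior is within $d/2$ of $1/2$.

By uniform continuity, when $d$ is small and $n$ is large, her expected payoff from any $p$ is within $\kappa/3$ of $\bar\varphi(p,\nu^0)$. The thresholds for $d$ and $n$ do not depend on the strategies. Reporting $1/2$ is then strictly better than any $p$ with $|p-1/2|\ge\eta$. □

## 7 Conclusion

One round of self-financed bets can be an honest opinion poll for individuals with immutable beliefs and an approximate rational expectations market for Bayesian ones. The elicitor need not know the information structure or select an equilibrium.

The results have limits. They need verified identities and a crowd in which everyone participates with comparable wagers. Theorem 1 concerns the average player, so it does not protect information held by one expert among many uninformed players. Theorem 2(b) concerns the worst prior only. We do not know whether the exponent $1/3$ is optimal, or whether an exactly anonymous truthful mechanism with equal wagers can attain the full guarantee of Theorem 1.

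## Appendix: Proof of Lemma 2

Scale so that $a=1$. Let $U_1,\dots,U_n$ be uniform on $[-1,1]$ and independent of the signs. Put $\chi_i(t)=1$ if $g_i(t)>U_i$, and $\chi_i(t)=-1$ otherwise. Then $g_i(t)=\mathsf E\chi_i(t)$, so by Jensen's inequality it suffices to prove the bound for the $\chi_i$ with the $U_i$ fixed.

The sets $\{i:\chi_i(t)=-1\}$ grow with $t$. Order the indices so that these sets are initial segments, and let $T_k=\epsilon_1+\dots+\epsilon_k$. For every $t$ there is a $k$ with
$$\sum_i\epsilon_i\chi_i(t)=(T_n-T_k)-T_k .$$
Doob's $L^2$ inequality bounds each of $\mathsf E\max_k|T_k|$ and $\mathsf E\max_k|T_n-T_k|$ by $2\sqrt n$. □
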